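# Sharp Collapse Thresholds of Hybrid Covariance Thresholding for Joint Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the size of the subproblems that hybrid covariance thresholding produces for group graphical lasso. The method ends with a loop that merges groups in one class because of groups in another, and sampling noise can keep this loop running. We show that the outcome is all-or-nothing, and we locate the transition with its exact constant. Suppose that each of $K$ classes has $N$ true blocks of size about $b$, and let $q$ be the probability that the empirical covariance of two independent variables exceeds $\lambda_1$ in absolute value. For unrelated block structures the threshold is $q=1/(4(K-1)b^2)$. Below it, the eigen-decomposition cost exceeds that of the true blocks by an explicit factor less than 8. Above it, no class is split at all. For block structures that differ in a small fraction $\eta$ of the variables, the threshold is $q=1/(4K\eta b^2\log N)$, which can be lower. We also give a guarantee of optimal order for arbitrary block structures. The results hold for weakly correlated Gaussian data and allow a sample size polylogarithmic in the dimension.

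## 1 Introduction

Graphical lasso estimates a sparse precision matrix from Gaussian data. The connected components of its solution can be read off a thresholded empirical covariance matrix [15, 21], so a large problem can be split before it is solved. Later work has explained this rule through invariance [19], compared the two graphs edge by edge [10], and studied the statistical properties of thresholding [14].

For several related classes, Danaher et al. [8] introduced group graphical lasso together with a rule that splits all classes in the same way. Rules of this uniform kind also exist for other penalties [16, 20]. Tang, Yang, Peng and Xu [18] proposed hybrid thresholding, which gives each class its own partition. It first applies a class-specific test and a global test, and then merges groups until a consistency condition holds. They proved that the output is the finest partition satisfying their sufficient condition, and they observed large speedups.

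These results do not say how large the groups are. A merge in one class puts new pairs of variables together, and noise on those pairs can force merges in the other classes. When does this cascade stop? To our knowledge, the question has not been studied.

This paper answers it in three settings. Theorem 1 covers arbitrary block structures. Theorem 2 gives the sharp threshold and the limiting cost for unrelated structures. Theorem 3 does the same for slightly different structures, a model of the Type C data in [18]. One consequence is that similar classes can tolerate less noise than unrelated ones.

The closest mathematical work is in percolation. Witness sets were used for graph bootstrap percolation in [3]. Bartha et al. [4] counted tree-like witnesses to obtain Fuss–Catalan thresholds and a bounded subcritical growth factor, and Theorem 2 is a phenomenon of that kind. Theorem 3 resembles the nucleation thresholds of propagation connectivity [6] and of jigsaw percolation [5, 12], where Cooley et al. [7] found a constant $1/4$ for two random graphs. These theorems do not apply to hybrid thresholding, in which $K$ partitions evolve and two groups merge because of a third group in another class. Nor do they treat the dependent entries of an empirical covariance matrix. The longer proofs are in the supplementary material after the references.

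## 2 Notation and Definition

The number of classes $K\ge2$ is fixed and $\mathcal V=\{1,\dots,p\}$. Limits are taken as $p\to\infty$, and "whp" means with probability tending to one.

**Blocks and groups.** Variable $v$ has a *label* $\sigma_k(v)\in[N]$ in class $k$. The variables with a given label form a *block*, and the blocks form a partition $\mathcal B^{(k)}$. The partition returned by hybrid thresholding is $\mathcal H^{(k)}$, and its elements are *groups*. As in [18], we measure eigen-decomposition cost by a sum of cubes. The *cost ratio* is
$$R^{(k)}=\sum_{H\in\mathcal H^{(k)}}|H|^3\Big/\sum_{B\in\mathcal B^{(k)}}|B|^3 .$$
The parameter $b$ is the maximum block size in Section 4 and the mean block size $p/N$ in Sections 5 and 6.

**Data.** Given the labels, the classes are independent. Class $k$ has $n$ independent samples from $N(0,\mathbf\Sigma^{(k)})$, and $\mathbf S^{(k)}=\mathbf X^{(k)\top}\mathbf X^{(k)}/n$. The matrix $\mathbf\Sigma^{(k)}$ has unit diagonal and vanishes between different blocks of $\mathcal B^{(k)}$. With $\tau=3\sqrt{\log p/n}$, we assume throughout:

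- **(A1)** $0<\lambda_1\le\tau$ and $\lambda_2\ge\sqrt K\,\tau$.
- **(A2)** Each block of class $k$ is connected by pairs with $|\mathbf\Sigma^{(k)}_{uv}|>\lambda_1+\lambda_2+\tau$.
- **(A3)** $n\ge b^2\log^{20}p$, and $\sum_{u\ne v}|\mathbf\Sigma^{(k)}_{uv}|\le\log^{-3}p$ for all $v$ and $k$.

Thus $\lambda_2$ suppresses pure noise, the blocks are detectable, and correlations are weak. For $n$ as in (A3), one example is $\lambda_2=\sqrt K\tau$ with all within-block correlations equal to $(3+\sqrt K)\tau$.

**Noise edges.** A pair $uv$ is a *noise edge of color $k$* if $\sigma_k(u)\ne\sigma_k(v)$ and $|\mathbf S^{(k)}_{uv}|>\lambda_1$. The *noise rate* is
$$q=\mathbb P(|Z|>\sqrt n\,\lambda_1),\qquad Z\sim N(0,1).$$

**Stable family.** A family of $K$ partitions is *stable* if the following holds for every $k$: whenever the endpoints of a noise edge of color $k$ are together in some class, they are together in class $k$.

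## 3 Hybrid Thresholding

Group graphical lasso minimizes
$$\sum_k\Big(-\log\det\mathbf\Theta^{(k)}+\operatorname{tr}(\mathbf S^{(k)}\mathbf\Theta^{(k)})+\lambda_1\|\mathbf\Theta^{(k)}\|_1\Big)+2\lambda_2\sum_{u<v}\Big(\sum_k(\mathbf\Theta^{(k)}_{uv})^2\Big)^{1/2}.$$
Algorithm 1 of [18] has two steps.

1. In class $k$, join $u$ and $v$ if $|\mathbf S^{(k)}_{uv}|>\lambda_1$ and $\sum_l(|\mathbf S^{(l)}_{uv}|-\lambda_1)_+^2>\lambda_2^2$. Take connected components.
2. While some pair with $|\mathbf S^{(k)}_{uv}|>\lambda_1$ is separated in class $k$ but together in another class, merge its two groups in class $k$.

**Lemma 1.** *Whp, $(\mathcal H^{(k)})$ is the finest stable family coarser than $(\mathcal B^{(k)})$.*

*Proof.* By Bernstein's inequality, whp every off-diagonal entry of $\mathbf S^{(k)}-\mathbf\Sigma^{(k)}$ is at most $\tau$ in absolute value. By (A2), Step 1 then connects every block. By (A1), a pair joined in Step 1 lies in a block of some class. Hence every merge in either step is forced in any stable family coarser than the blocks. The output is itself stable. ∎

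We may therefore start Step 2 from the true blocks.

Noise edges are dependent, so we compare them with an *ideal model*, in which the $K$ noise graphs are independent copies of $G(p,q)$, independent of the labels. An ideal edge inside a block of its own color has no effect on stability.

A *local procedure* knows the labels and may toss coins. It asks, one question at a time, whether a pair is an edge of a given color. Each question must have an endpoint that occurred in fewer than $b\log^4p$ earlier questions.

**Lemma 2.** *There are $q_\pm=(1\pm o(1))q$ such that the following hold, conditionally on the labels.*

*(a) Any $m\le\log^{5/2}p$ distinct colored pairs are all noise edges with probability at most $q_+^m$.*

*(b) A local procedure run on the ideal model with rate $q_-$ can be coupled with the data so that, whp, every edge it finds is a noise edge or lies inside a block of its own color.*

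The proof is in Supplement A. A related comparison for random geometric graphs appears in [13].

## 4 Arbitrary Block Structures

**Theorem 1.** *Suppose that all blocks have size at most $b$ and that*
$$q\le \frac1{700K^3b^2\log p}.$$
*Then whp every group is a union of at most $\lceil2\log p\rceil$ blocks.*

*Proof.* Give each block an empty *history*. Suppose that a noise edge $uv$ merges groups $P\ni u$ and $P'\ni v$ because $u$ and $v$ lie in a group $Q$ of another class. The history of the new group consists of this edge and the histories of $P$, $P'$ and $Q$.

Let $\Gamma$ join two variables that share a block in some class. Its degrees are at most $Kb$. By induction, the endpoints of a nonempty history form a connected set in $\Gamma$ that meets every block of the group.

Put $L=\lceil2\log p\rceil$. A group of more than $L$ blocks has at least $L$ edges in its history. The first history to reach this size has $m\in[L,3L]$ edges. A graph of maximum degree $D$ has at most $(eD)^{s-1}$ connected $s$-sets through a given vertex, so there are at most $p(eKb)^{2m}$ possible endpoint sets. Each supports at most $\binom{2Km^2}{m}\le(2eKm)^m$ histories. By Lemma 2(a), the probability that such a history exists is at most
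$$\sum_{m=L}^{3L}p\,(2e^3K^3b^2mq_+)^m\le p\sum_{m\ge L}e^{-m}=o(1).\qquad∎$$

In particular, $\lambda_1=\sqrt{2\log(700K^3b^2\log p)/n}$ suffices. For blocks of bounded size this is about $\sqrt{2\log\log p/n}$, far below the largest noise entry.

## 5 Unrelated Block Structures

Let all labels $\sigma_k(v)$ be independent and uniform on $[N]$. Write
$$C(x)=\frac{2}{1+\sqrt{1-4x}}$$
for the generating function of the Catalan numbers.

**Theorem 2.** *Suppose that $\min(b,N)\ge\log^{20}p$ and $(K-1)b^2q\to\alpha\in[0,\infty]$.*

*(a) If $\alpha<1/4$, then whp every group is a union of at most $60\log N$ blocks, and $R^{(k)}\to C(\alpha)^3<8$ in probability.*

*(b) If $\alpha>1/4$, then whp $\mathcal H^{(k)}=\{\mathcal V\}$ for every $k$, so that $R^{(k)}\sim N^2$.*

The proof is in Supplement C. Informally, if the group of a typical block has $\chi$ blocks on average, then each block takes part in about $\alpha\chi$ merges. A branching process with this mean has expected size $1/(1-\alpha\chi)$. The equation $\chi=1/(1-\alpha\chi)$ has a solution only for $\alpha\le1/4$, and at that point the solution is just $2$.

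For comparison, global thresholding returns a single group in this model for every $q$, because the blocks of the different classes overlap in a connected pattern. In the ideal model, class-specific thresholding has a giant group once $Nb^2q$ exceeds a constant larger than $1$. Hybrid thresholding therefore tolerates a noise rate about $N/(4(K-1))$ times larger.

## 6 Slightly Different Block Structures

Each variable independently receives a uniform *home* label. With probability $1-\eta$ it has this label in all classes. With probability $\eta$ it is a *stray*: in one uniformly chosen class it has instead an *away* label, chosen uniformly among the other labels.

**Theorem 3.** *Suppose that $\eta\to0$, $\min(\eta b,N)\ge\log^{20}p$ and $K\eta b^2q\log N\to\beta\in[0,\infty]$.*

*(a) If $\beta<1/4$, then whp every group is a union of $O(\log N)$ blocks, and $R^{(k)}\to1$ in probability.*

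*(b) If $\beta>1/4$, then whp $\mathcal H^{(k)}=\{\mathcal V\}$ for every $k$.*

The proof is in Supplement D. Here the collapse starts from a rare set of about $2\log N$ labels, which then absorbs all the others.

The theorem has two further consequences. First, if $\eta\log N\to\infty$, its threshold is lower than that of Theorem 2 by an unbounded factor. Second, taking $N\sim\sqrt p$ and letting $\eta\to0$ arbitrarily slowly shows that the bound on $q$ in Theorem 1 cannot be raised by any unbounded factor.

## 7 Conclusion and Discussion

This paper has determined when the merging loop of hybrid thresholding stops. In both random models the cost stays within a constant factor of that of the true blocks up to an explicit noise rate, and beyond that rate screening splits nothing.

The results are asymptotic, and the exponent $20$ has not been optimized. They concern the output of the screening algorithm, which may be coarser than the components of the optimal precision matrices. We have not determined the behavior exactly at the thresholds, the sharp constant for fixed $\eta$, or the effect of strong within-block correlation.

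# Supplementary Material

## A Proof of Lemma 2

Fix a class and drop its superscript. Write column $v$ of the data as $X_v=Y_v+U_v$, where $Y_v$ is its conditional mean given the other columns. Then $U_v\sim N(0,s_v^2I)$ is independent of those columns, and $Y_v$ depends only on the block of $v$. By (A3), the entries of $Y_v$ have variance $1-s_v^2=O(\log^{-6}p)$.

Let $\mathcal E$ be the event that, in every class,

- all entries of $\mathbf S-\mathbf\Sigma$ are at most $\log^2p/\sqrt n$ in absolute value;
- $|\langle X_w,U_v\rangle|\le\sqrt n\log^2p$ for all $w\ne v$;
- $|\langle X_u,Y_v\rangle|\le\sqrt n/\log p$ for all $u$ and $v$ in different blocks.

Bernstein's inequality gives $\mathbb P(\mathcal E^c)\le\exp(-\Omega(\log^4p))$.

Take $u,v$ in different blocks and $A\subseteq\mathcal V\setminus\{u,v\}$ with $|A|\le b\log^4p$. Let $\mathcal F$ be generated by the other classes, the columns other than $X_v$, and the entries $\mathbf S_{vw}$ for $w\in A$. Let $P$ project onto the span of $\{X_w:w\in A\}$. Given $\mathcal F$, the variable $\sqrt n\,\mathbf S_{uv}$ is normal, with mean and variance
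$$\frac{\langle X_u,Y_v\rangle+\langle PX_u,U_v\rangle}{\sqrt n},\qquad \frac{s_v^2\|(I-P)X_u\|^2}{n}.$$

On $\mathcal E$, (A3) shows that $\|\mathbf S_{Au}\|_1$ and the absolute row sums of $\mathbf S_{AA}-I$ are $O(\log^{-3}p)$. Hence the coefficient vector $\mathbf S_{AA}^{-1}\mathbf S_{Au}$ of $PX_u$ has $\ell_1$-norm $O(\log^{-3}p)$. The mean is therefore $O(1/\log p)$ and the variance is $1+O(\log^{-6}p)$. Since $\sqrt n\lambda_1\le3\sqrt{\log p}$, we obtain, uniformly in $u,v,A$,
$$\mathbb P(|\mathbf S_{uv}|>\lambda_1\mid\mathcal F)=(1+o(1))q\quad\text{on }\mathcal E.\tag{1}$$

For (a), let $\pi_i$ be the probability that the first $i$ pairs are noise edges. By (1), $\pi_i\le(1+o(1))q\,\pi_{i-1}+\mathbb P(\mathcal E^c)$. The accumulated error is $o(q^m)$, because $q\ge p^{-5}$ and $m\le\log^{5/2}p$.

For (b), answer the questions from the data, thinned as described below. Let $v$ be the endpoint of the current question that has been used fewer than $b\log^4p$ times, and let $A$ be its earlier partners in this color. Given the coins, the event that a particular history $h$ of questions and true answers occurred belongs to $\mathcal F$. By (1), a pair between different blocks is then an edge with conditional probability at least $(1-o(1))q\,\mathbb P(\mathcal E\mid h)$.

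By Doob's maximal inequality, whp $\mathbb P(\mathcal E^c\mid h)\le1/p$ at all times. While this holds, discard positive answers at random so that each reported answer is positive with conditional probability exactly $q_-$. Use fresh coins for pairs inside a block, and for all pairs once the bound fails. The reported answers are independent with rate $q_-$, as required. ∎

## B Witnesses

Both upper bounds use a forest whose edges, called *moves*, are ordered in time. Each move has a *trigger pair* of nodes, possibly equal, that are connected by earlier moves. A set of moves is *closed* if it contains the path between the trigger pair of each of its moves.

For connected nodes $x,y$, the *witness* $\langle x,y\rangle$ is the smallest closed set containing the path from $x$ to $y$. A union of $r$ witnesses is said to be *generated by $r$ pairs*.

Part (a) below is the argument of [1], and part (b) uses the evaluation order of [17].

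**Lemma 3.** *(a) If some witness has at least $L\ge1$ moves, then some witness has between $L$ and $3L$ moves.*

*(b) Suppose that $X$ is closed and $\langle x,y\rangle$ has $d\ge1$ moves outside $X$. These moves can be added one at a time so that each intermediate set is the union of $X$ and at most $1+2\log_2d$ witnesses.*

*Proof.* Let $e$ be the latest move on the path from $x$ to $y$. Then $\langle x,y\rangle$ is the union of $\{e\}$ and three witnesses made of earlier moves: two for the remaining pieces of the path and one for the trigger pair of $e$. For (a), apply this to a smallest witness with at least $L$ moves.

For (b), use induction on $|\langle x,y\rangle|$. Add first the one of the three witnesses with the most moves outside $X$. Each of the other two then adds at most $d/2$ moves. While it is being added, at most $2+1+2\log_2(d/2)=1+2\log_2d$ witnesses are needed. Add $e$ last if it is new. ∎

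## C Proof of Theorem 2

Whp all blocks have size $(1+o(1))b$, and any two blocks of different classes share $o(b)$ variables. Thus $R^{(k)}=(1+o(1))N^{-1}\sum_Hs_H^3$, where $s_H$ is the number of blocks in $H$.

### C.1 Upper bounds

The nodes are the $KN$ blocks. A merge by a noise edge $uv$ of color $k$ is a move between the class-$k$ blocks of $u$ and $v$. Its trigger pair consists of their blocks in a class $l\ne k$ where they were already together.

Fix a class. Consider an ordered tuple of $r\ge2$ blocks in one group, with repetitions allowed. Let $m$ be the number of moves in its witness $\bigcup_i\langle x_1,x_i\rangle$.

Put $\alpha_+=(K-1)b^2q_+$, $t_2=1$, and $t_r=(2r-5)!!$ for $r\ge3$. We claim that if $M=O(\log^2p)$ and $0\le\zeta\alpha_+\le1/4$, then, uniformly in $r$,
$$\mathbb E\sum_{\text{tuples with }m\le M}\zeta^m\le(1+o(1))\,N\,t_r\,C(\zeta\alpha_+)^{2r-3}.\tag{2}$$
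This is a tree-graph bound in the spirit of [2].

**Counting shapes.** Let $\nu$ be the number of blocks that occur in the tuple, in the moves of its witness, or in their trigger pairs. The witness is a forest of $\nu-m$ trees on these blocks.

Reveal first the subtree spanned by the tuple. Then process the revealed moves one at a time. If the trigger pair of a move lies in a tree not yet visited, reveal the path between the pair. Otherwise call the move a *return*, and reveal in turn the two paths joining its trigger blocks to the visited part of that tree. Paths may have length zero.

This reveals the whole witness. Each move that is not a return opens one new tree, so the number of returns is
$$j=2m+1-\nu\ge0 .$$

Define a *decorated path* to be a sequence of moves, each carrying one of $K-1$ trigger classes and a decorated path. Its generating function satisfies $P=1/(1-(K-1)xP)$, so $P=C((K-1)x)$.

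The initial subtree arises from one of the $t_r$ cubic trees with $r$ numbered leaves, by replacing its $2r-3$ edges with paths. Each return starts two further paths. To specify the abstract shape of the witness, it suffices to give these decorated paths, the $j$ returns, and $2j$ attachment blocks. The number of shapes is therefore at most
$$t_r\,\big(M(2M+1)^2\big)^j\,[x^m]\,C((K-1)x)^{2r-3+2j}.\tag{3}$$

**Counting realizations.** Suppose that the $m$ noise edges have $V=2m-s$ distinct endpoints. There are at most $(2M)^{2s}$ patterns of coincidence.

Form the bipartite graph of the memberships of variables in blocks that the moves and their trigger pairs require. Let $I$ be its number of edges. We may ignore patterns that put a variable in two blocks of one class. By induction on time, the two endpoints of each noise edge are connected in this graph, through the path between its trigger pair. The whole graph is thus connected, and $g=I-V-\nu+1\ge0$. Each variable has at least two memberships, so also
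$$g\ge V-\nu+1=j-s .$$

By Lemma 2(a), the expected number of realizations of the shape and pattern is at most
$$N^\nu p^VN^{-I}q_+^m=N(b^2q_+)^m\,b^{-s}N^{-g}\le N(b^2q_+)^m(\log p)^{-10(s+j)}.$$
The last step uses $s+g\ge\max(s,j)\ge(s+j)/2$. Multiply by (3) and by $(2M)^{2s}\zeta^m$, and sum over $m,j,s$. Since $C\le2$ and $M^3=O(\log^6p)$, the sums over $j$ and $s$ contribute $1+o(1)$. This proves (2).

**Consequences.** Let $\alpha<1/4$. Choose $\zeta>1$ with $\zeta\alpha<1/4$, and put $L=\lceil2\log N/\log\zeta\rceil$. By (2) with $r=2$ and Lemma 3(a), whp the witness of every pair has fewer than $L$ moves. Call this event $\mathcal G$. On it, every $r$-tuple has $m<rL$.

Taking $r=\lceil\log N\rceil$ and $\zeta=1$ in (2) gives $\mathbb E[\sum_Hs_H^r;\mathcal G]\le2N(8r)^r$. By Markov's inequality, whp $\max_Hs_H\le8e^2r\le60\log N$. Taking $r=3$ gives
$$\mathbb E\Big[N^{-1}\sum_Hs_H^3;\ \mathcal G\Big]\le C(\alpha)^3+o(1).\tag{4}$$

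### C.2 Lower bounds

By Lemma 2(b), it suffices to use a local procedure in the ideal model. We write $q$ for $q_-$. We may assume $0<\alpha<\infty$, because $R^{(k)}\ge1$ and edges can be discarded at random.

For $c<1$, let $Y_c$ be the total size of a Poisson$(c)$ branching process. Then $\mathbb EY_c=(1-c)^{-1}$ and $\mathbb EY_c^2=(1-c)^{-3}$. In a graph on $[N]$ with $\lfloor cN/2\rfloor$ independent uniform edges, the fraction of vertices in components of size $y$ tends in probability to $\mathbb P(Y_c=y)$ [9].

If $\alpha<1/4$, fix any positive $c<c_*=1-1/C(\alpha)$. Here $c_*$ is the smaller root of $x(1-x)=\alpha$. If $\alpha>1/4$, put $c=4$. In either case we can choose constants $0=c_0<\dots<c_T=c$ and $L$ such that
$$c_t<1,\qquad c_{t+1}<\alpha\,\chi_t,\qquad\text{where }\chi_t=\mathbb E[Y_{c_t};Y_{c_t}\le L]\quad(t<T).\tag{5}$$
Indeed, $\alpha/(1-x)-x$ is bounded below by a positive constant on $[0,c]\cap[0,1)$, and it tends to infinity as $x\to1$.

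**The procedure.** We select pairwise disjoint noise edges. A selected edge $uv$ of color $k$ adds the edge $\sigma_k(u)\sigma_k(v)$ to a multigraph $F_k$ on $[N]$. Round $t=0,\dots,T-1$ has three steps.

1. Declare two labels, possibly equal, *$l$-close* from now on if they lie in a component of $F_l$ of size at most $L$.
2. Ask in color $k$ about every new pair whose class-$l$ labels are $l$-close for some $l\ne k$.
3. For each $k$ in turn, select found edges of color $k$ until $F_k$ has $\lfloor c_{t+1}N/2\rfloor$ edges. Always take the first one, in a fixed order, that is disjoint from all selected edges. Stop if there is none.

Each variable occurs in $O(b)$ questions, so the procedure is local. By induction and stability, each component of $F_k$ lies in one group of $\mathcal H^{(k)}$.

**The selected labels are almost uniform.** Condition on the noise graphs. Whp their degrees are $O(pq+\log p)=o(N)$. Record each selected edge and then, one at a time, the labels of its endpoints in the class of its color.

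Suppose that $\sigma_k(u)$ is about to be recorded, and fix all other labels. Replace $\sigma_k(u)$ by any label that is not $k$-close to the class-$k$ label of a noise neighbor of $u$. This only removes found edges at $u$ of colors other than $k$. None of these was selected, so the record so far is unchanged. Each label is close to at most $TL$ labels, so only $o(N)$ replacements are excluded.

Given the record, the next label is therefore within $o(1)$ of uniform in total variation. We can thus couple the recorded labels with independent uniform labels so that whp they differ in $o(N)$ places. Changing $o(N)$ edges changes by $o(N)$ the number of vertices in components of any fixed size. Hence each $F_k$ has the limiting component frequencies of $Y_{c_t}$ at the start of round $t$, and those of $Y_c$ at the end if $c<1$.

**The procedure does not stop.** In round $t$ there are at least $(\chi_t-o(1))N$ ordered $l$-close pairs of labels. Each variable has only $o(b)$ partners that are close to it in two classes at once. So at least $(1-o(1))(K-1)b^2\chi_tN/2$ questions have been asked in each color.

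Conditionally on the labels, successive answers are independent with rate $q$. Whp we have therefore found at least $(\alpha\chi_t-o(1))N/2$ edges of each color. The number found at one variable is dominated by $\mathrm{Bin}(O(b),q)$. Thus the expected number of found edges that meet another is $O(pb^2q^2)=o(N)$. A found edge that meets no other remains available until it is selected. By (5), the round is completed whp.

**The case $\alpha<1/4$.** We have shown that whp $N^{-1}\sum_Hs_H^3\ge(1-c)^{-3}-o(1)$ for every $c<c_*$. Since $(1-c_*)^{-1}=C(\alpha)$, this and (4) prove (a).

**The case $\alpha>1/4$.** Now $F_k$ has $2N$ edges. Each crosses a given cut with both sides of size at least $N/3$ with conditional probability at least $4/9-o(1)>0.4$. Since $2^N0.6^{2N}\to0$, whp every such cut is crossed. So each class $k$ has a group containing all labels outside a set $A_k$ with $|A_k|<N/3$.

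Suppose that $s=|A_k|=\max_l|A_l|\ge1$, and fix $l\ne k$. By stability, no edge of color $k$ joins the two sets
$$\{v:\sigma_k(v)\in A_k,\ \sigma_l(v)\notin A_l\},\qquad\{v:\sigma_k(v)\notin A_k,\ \sigma_l(v)\notin A_l\}.$$
For fixed $A_k$ and $A_l$, these have sizes at least $sb/2$ and $p/3$, except with probability $e^{-\Omega(sb)}$.

Now ask about each colored pair independently with probability $\log^2p/N$, reusing earlier answers. This is whp local, and it reveals copies of $G(p,q\log^2p/N)$ that are independent of the labels. They contain no edge of color $k$ between the two sets with probability $\exp(-\Omega(s\log^2p))$. There are at most $K^2(N+1)^{2s}$ choices of $k,l,A_k,A_l$. A union bound over these and over $s$ proves (b). ∎

## D Proof of Theorem 3

For a stray $v$ and a class $k$, the *link* $(v,k)$ has *head* $\sigma_k(v)$, and its *tail* is the other label of $v$. The *core* $Z_a$ is the set of non-strays with label $a$.

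Whp all blocks and cores have size $(1+o(1))b$, and each label is carried by at most $b'=(1+o(1))b$ variables. Also, each label is the tail of at most $D=(1+o(1))K\eta b$ links and the head of at most $D$ links.

### D.1 Below the threshold

Condition on labels with these properties. Choose $\kappa>0$ with $4\beta(1+\kappa)<1$, and put
$$M=\lceil(1+\kappa)\log N\rceil,\qquad \xi=8K\eta M=o(M).$$
Then $Db'q_+\le1/(4M)$.

**A dominating process.** Partition $[N]$ into *clusters*, initially singletons. A move consists of a link $(v,k)$, a noise edge $uv$ of color $k$, and a label of $u$ called the *anchor*. It is allowed when the tail and anchor lie in one cluster and the head lies in another. It joins the tail to the head and merges the two clusters. Its trigger pair is the tail and the anchor.

When no move remains, the clusters pulled back by the maps $\sigma_k$ form a stable family. Indeed, suppose that $uv$ is a noise edge of color $k$ and that $\sigma_l(u),\sigma_l(v)$ share a cluster. Then $\sigma_k(u)$ and $\sigma_k(v)$ lie in it too, or a move would be allowed. By Lemma 1, it suffices to bound the clusters.

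Each stray supplies at most one move, so each noise edge is used at most twice. Suppose that $uv$ is used first with a link of $v$ and later with a link of $u$. After the first move, its anchor and both labels of $v$ share a cluster. That anchor must therefore be the tail of the second move. We choose the tail of the first move as the anchor of the second. The two moves then have the same trigger pair.

**Shapes and mass.** A *closed tree* is a subtree of the forest of moves, possibly a single label, whose moves form a closed set. A move of a closed tree is a *repeat* if an earlier move of that tree, its *twin*, uses the same noise edge.

Number the labels of a closed tree $1,\dots,m+1$. Its *shape* lists the twin and head of each repeat, and the tail, anchor and head of each other move.

Consider a shape with $d$ repeats. Its labels and links can be chosen in at most $ND^m$ ways. The noise edge of a repeat and its twin is then determined. Each remaining move has at most $b'$ possible noise edges. By Lemma 2(a), the expected number of realizations is at most
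$$ND^m\,b'^{\,m-2d}q_+^{m-d}=N(Db'q_+)^{m-d}(D/b')^d\le N(4M)^{-m}\xi^d .$$

Give the shape weight $\xi^d$. Define the *mass* of a family of shapes with $m$ moves as its total weight divided by $(m+1)!$. The expected number of closed trees of a given kind is then at most $N(4M)^{-m}$ times the mass of their shapes.

On $y$ labels, a repeat has at most $y^2$ descriptions and any other move has at most $y^3$. The mass of all shapes on $y$ labels thus satisfies
$$w_y\le\frac{(y^3+y^2\xi)^{y-1}}{y!\,(y-1)!}\le\big(e^2(y+\xi)\big)^{y-1}.\tag{6}$$

The next lemma supplies the sharp constant. Its depth-first encoding is the one used for relaxed binary trees [11].

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for large $p$ and all $m<M$. The shapes of closed trees with $m$ moves that are generated by at most $2\delta M$ pairs have mass at most $4^m(m+1)!\,e^{\varepsilon M}$.*

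*Proof.* Put $z=\varepsilon M/4$ and $\theta=2M/z=8/\varepsilon$. Choose $\delta$ with $4\delta\log\theta\le\varepsilon/4$ and $e^2\delta\le\varepsilon/16$.

*Decomposition.* Replay the moves of the tree in time order. Call a cluster *large* if it has more than $\delta M$ labels. The maximal clusters that occur and are not large are the *atoms*, and they partition the labels. A move outside the atoms is *exceptional* if it joins two atoms or two large clusters. Moves of the first kind create disjoint large sets, and those of the second kind are no more numerous. So there are at most $2/\delta$ exceptional moves. Every other move outside the atoms *attaches* an atom to a large cluster.

Call a label *plain* if it is an atom by itself and is the head of an attaching move that is not a repeat. Its *parents* are the tail and anchor of that move. The parent relation is acyclic. Let there be $\nu$ plain labels, and $t$ other atoms containing $j=m+1-\nu\ge1$ labels.

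A *sink* is a plain label that is not a parent. Exactly $t-1$ moves neither lie inside an atom nor attach a plain label. Each sink occurs in one of these moves or in a generating pair, since otherwise it would be a leaf that could be deleted. The number $\rho$ of sinks therefore satisfies
$$\rho\le3t+4\delta M.\tag{7}$$

*Choosing the parents.* Order the sinks in any of $\rho!$ ways and visit them in turn. On visiting a label that is not plain, or is already finished, write $\circ$ and record which label it is. On visiting any other label, visit its two parents, then finish it and write $\bullet$.

The resulting word has $\nu$ letters $\bullet$ and $\nu+\rho$ letters $\circ$, and it is the postfix code of a binary forest. For $i\le\nu$, the $i$th $\circ$ precedes the $i$th $\bullet$, so it records one of at most $j+i$ labels. Each of the last $\rho$ records has at most $M$ values. The word, the records and the finishing order determine both the parents and the order of the sinks. Hence the number of parent assignments is at most
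$$\nu!\;4^{\nu}\,\frac{(m+1)!}{j!}\,\frac{(2M)^\rho}{\rho!}.$$
Use $1/j!\le e^zz^{-j}$ and $(2M)^\rho=\theta^\rho z^\rho$, and sum over the range (7). The total is at most
$$\nu!\;4^m(m+1)!\;e^{2z}\,\theta^{4\delta M}\,\theta^{3t}z^{-j}.\tag{8}$$

*Choosing the remaining moves.* Let $a_y$ be the weighted number of ways to attach a non-plain atom of size $y$, including the option of no attaching move. Either the tail or the head lies in the atom. If the tail of a repeat lies there, so does its twin. It follows that
$$a_1\le1+M+M\xi,\qquad a_y\le1+2yM^2+2yM\xi\le3yM^2 .$$
The exceptional moves have $M^{O(1)}$ weighted choices.

*Summation.* The labels can be divided into the plain set and $t$ ordered atoms of sizes $y_1,\dots,y_t$ in $(m+1)!/(\nu!\prod y_i!)$ ways. Divide by $t!$, multiply by $\prod y_i!\,w_{y_i}a_{y_i}$ and by (8), and sum. After dividing by $(m+1)!$, we find that the mass is at most
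$$4^m(m+1)!\;e^{3\varepsilon M/4}\,M^{O(1)}\exp\Big(\theta^3\sum_{y\le\delta M}a_yw_yz^{-y}\Big).$$
The term $y=1$ of the sum is $O(1+\xi)=o(M)$. By (6), the rest is at most
$$\frac{3M^2}{z}\sum_{2\le y\le\delta M}y\Big(\frac{e^2(y+\xi)}{z}\Big)^{y-1}.$$
The ratio in parentheses is at most $1/2$ and tends to zero for each fixed $y$. By dominated convergence this expression is $o(M)$, which proves the lemma. ∎

**No large witnesses.** Choose $\varepsilon$ with $(1+\kappa)(1-4\varepsilon)>1$, and put $r=\lfloor\delta M\rfloor$. Call the trees of Lemma 4 *admissible*. By Stirling's formula, admissible trees with $m$ moves satisfy
$$(4M)^{-m}\cdot\text{mass}\le e^{-m+2\varepsilon M}.\tag{9}$$

Suppose that some closed tree generated by at most $r$ pairs has at least $M$ moves. By Lemma 3(a), we may choose one whose generating witnesses each have at most $3M$ moves. Build it one move at a time by Lemma 3(b), and stop when a component first has at least $M$ moves.

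Every intermediate set is generated by at most $r+1+2\log_2(3M)\le2\delta M$ pairs. In this process witnesses are connected, so the same bound holds for each component. We thus obtain two disjoint admissible trees, with at least $M-1$ moves in total, joined by one further move.

The two trees share no noise edge, since moves that share one have the same trigger pair. The joining move, including any sharing of its noise edge, has $M^{O(1)}$ weighted choices. By (9), the expected number of such configurations is at most
$$NM^{O(1)}e^{-M+4\varepsilon M}=o(1).$$

**Cluster sizes.** Whp, then, any $r$ labels of one cluster lie in an admissible tree. By (9) there are whp at most $Ne^M$ admissible trees, and each contains at most $2^M$ sets of labels. A cluster of size $s\ge r$ therefore satisfies $(s/r)^r\le\binom sr\le e^{3M}$. Thus $s=O(\log N)$.

Every cluster is a closed tree. By (6), the clusters with $2\le s\le\delta M$ contribute to $\sum s^3$ an expected amount of at most
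$$N\sum_{2\le y\le\delta M}y^3\Big(\frac{e^2(y+\xi)}{4M}\Big)^{y-1}=o(N).$$
Each larger cluster contains a closed tree with between $\delta M/2$ and $\delta M$ labels. By (6) there are whp $N^{1-\Omega(1)}$ of these, so the larger clusters also contribute $o(N)$. Hence $\sum s^3=(1+o(1))N$, which proves (a).

### D.2 Above the threshold

We again use a local procedure in the ideal model. After discarding edges at random if necessary, write each noise graph as a union of two independent graphs with rates $q_1$ and $q_2=\Theta(q_1)$. We do this so that $\gamma=K\eta b^2q_1$ satisfies $\gamma\log N\to\beta_1\in(1/4,\infty)$.

Call a set $A$ of labels *fused* if $Z_A=\bigcup_{a\in A}Z_a$ lies in one group in every class. Singletons are fused. If $A$ is fused, then so is $A\cup\{x\}$, provided that

1. some link $(v,k)$ with tail in $A$ and head $x$ has an edge of color $k$ from $v$ to $Z_A$; and
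2. there is an edge of every color between $Z_x$ and $Z_A$.

Indeed, by stability the first condition puts $Z_x$ with $Z_A$ in class $k$, and the second extends this to all classes.

**Trials.** We first use the graphs of rate $q_1$ to grow a fused set from a single label, as in [6, 7, 12]. Use only a Poisson$(p-p^{2/3})$ number of the variables, which whp is at most $p$, and condition on their cores. The numbers of strays of each type are then independent Poisson variables.

To *examine* an ordered pair $(a,a')\in A^2$, take every link $(v,k)$ with tail $a$ and unused head, and ask about all edges of color $k$ from $v$ to $Z_{a'}$. The head is *hit* if an edge is found at a stray that had none before.

The mean number of links from $a$ to a given head is $(1+o(1))K\eta b/N$. We keep $|A|\le2\log^3N$, and $bq_1\log^3N=o(1)$. In the analysis we reveal only the strays that produce hits. By Poisson thinning, whatever has been revealed before, examining $g$ new pairs hits each unused label independently with probability $(1+o(1))g\gamma/N$. Only $o(N)$ labels will ever be used.

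Fix a small $\delta>0$ and put $h=\lceil\delta/\gamma\rceil$. A trial starts from an unused label and ends at its first failure. Every label it chooses becomes used.

While $|A|=i<h$, examine the $i$ pairs whose first entry is the newest label. Choose one hit label, test condition 2, and add it to $A$. Since $b^2q_1\ge\gamma$, this step succeeds with probability at least $(i\gamma/4)^{K+1}$. The trial reaches size $h$ with probability at least $\exp(-O(\delta\log(1/\delta))/\gamma)$.

When $|A|=jh$, examine all remaining pairs of $A^2$. Choose $h$ hit labels, test condition 2 for each, and add them. Continue until $|A|\ge\log^3N$.

The number of hits at step $j$ is binomial with mean $(1+o(1))x_jh$, where $x_1=\delta/2$ and $x_j=(2j-1)\delta$ for $j\ge2$. For fixed $j$, it is at least $h$ with probability $\exp(-h\psi(x_j)-o(h))$, where
$$\psi(x)=x-1-\log x\ \ (x\le1),\qquad\psi(x)=0\ \ (x>1).$$
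Only boundedly many steps have $x_j<2$. Each of the others has too few hits with probability $e^{-\Omega(h)}$, which sums to $o(1)$. Since $hb^2q_1\ge\delta/(K\eta)\to\infty$, all the tests of condition 2 pass with probability at least
$$\prod_{j\ge1}\big(1-e^{-jhb^2q_1/2}\big)^{Kh}=e^{-o(h)}.$$

As $\delta\to0$,
$$\delta\sum_j\psi(x_j)\to\frac12\int_0^1(x-1-\log x)\,dx=\frac14 .$$
Because $\beta_1>1/4$, a small enough $\delta$ makes each trial succeed with conditional probability at least $N^{-1+c}$, for some $c>0$. Run $\lfloor N/\log^4N\rfloor$ trials. They use $o(N)$ labels, and whp one of them produces a fused set $A_0$ with $\log^3N\le|A_0|\le2\log^3N$.

**Completion.** In the graphs of rate $q_2$, ask about all pairs with exactly one endpoint in $Z_{A_0}$. Each variable took part in at most two trials, so it occurred in $O(b\log^3N)$ questions there. Each variable outside $Z_{A_0}$ now occurs in $O(b\log^3N)$ more. The whole procedure is therefore local.

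Condition 2 holds for $A_0$ and all $x\notin A_0$, except with probability $KN\exp(-\Omega(\log^2N))=o(1)$.

For a proper subset $A\supseteq A_0$ of $[N]$, put $s=\min(|A|,N-|A|)$. By Chernoff's inequality and a union bound over all sets of labels, whp each such $A$ has at least $\eta bs/4$ strays with home label in $A$ and away label outside. None of their links satisfies condition 1 with probability at most
$$\exp\big(-q_2\,\eta b^2s\log^3N/8\big)=\exp(-\Omega(s\log^2N)).$$
There are at most $2N^s$ sets with a given $s$. So whp every proper fused set containing $A_0$ can be enlarged, and $[N]$ is fused. Every block contains its core, so each class has a single group. This proves (b). ∎
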